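# Compressing Fixpoint Equations with Atom Variables in Nominal Letrec Unification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nominal unification with a recursive let, fixpoint equations $X\doteq\pi\cdot X$ cannot be replaced by freshness constraints. If the permutations contain atom variables, the known algorithm limits the number of these equations by guessing atoms. We ask what permutations with atom variables can express, and determine the group they form. Over $k$ atom variables, the largest system of fixpoint equations for $X$ without a redundant member has exactly $B_{k+1}-2B_k-2^{k-1}+k$ equations, where $B_k$ is the Bell number. Nevertheless, using nested swappings and sharing, every system over $n$ names can be replaced in deterministic polynomial time by an equivalent system of $n-1$ equations over the same names. This bound is optimal. We obtain a sound and complete unification algorithm that runs in nondeterministic polynomial time, never instantiates an atom variable, and branches only on the pairing of letrec bindings. As in earlier work, satisfiability of the output constraints is a separate check. Finally, compression to polynomially many *products of the given permutations* is possible in deterministic polynomial time if and only if the range avoidance problem can be solved in deterministic polynomial time for some polynomial output length.

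**Keywords:** nominal unification, recursive let, atom variables, fixpoint equations, permutation groups

## 1. Introduction

Nominal unification [15] solves equations between expressions with binders up to $\alpha$-equivalence, treating renamings as permutations of atoms. Schmidt-Schauß, Kutsia, Levy, Villaret and Kutz [13] extended it to a recursive let, in order to reason about program transformations. The bindings of a letrec are unordered, so an expression can be invariant under a permutation that moves its free atoms. Fixpoint equations $X\doteq\pi\cdot X$ must therefore be kept, and their number may double with every eliminated variable. For concrete permutations this is harmless: an equation is deleted if its permutation lies in the group generated by the others.

Transformation rules are more naturally written with *atom variables*, which may stand for equal or for different atoms. Then the generated group depends on the instantiation. The algorithm LetrecUnifyAVB of [13] guesses atoms whenever the number of fixpoint equations passes a threshold, and so trades space against nondeterminism. Its authors leave open whether the number of independent permutations with atom variables is polynomially bounded, and consider this very unlikely [13, Sec. 9.3].

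We study a question that lies behind this one: *what can a permutation with atom variables compute?* The answer is that it can simulate any Boolean circuit, provided that its names take at least three different values. This confirms that there are very many independent permutations. It also allows an algorithm for permutation groups to be run inside the permutations, for all instantiations at once, which removes the trade-off.

*Related Work:* Without letrec, nominal unification with atom variables is NP-complete, and a single constrained most general unifier can be computed if the solvability check is delayed [14]. In that setting fixpoint equations only express freshness. Swappings of unknown names also occur in equivariant unification [5]. Proper fixpoint constraints, for concrete permutations, are used in nominal unification modulo commutativity [1, 2, 4].

The operation $(x,y,z)\mapsto(x\ y)\cdot z$ is known in universal algebra as the switching function. It and the near-projection $\ell$ below are homogeneous operations in the sense of Marczewski [12]. Csákány [6] proved that finite homogeneous algebras are functionally complete, with a few small exceptions. Our conditional is in this spirit, but we need a construction of polynomial size that uses no constants and works for all cardinalities at once. Reducing generators by random products is a standard technique [3], which has also been applied to many evaluations simultaneously [17]. Range avoidance goes back to [10, 11].

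*Results:*

- We determine the group of permutations over $k$ atom variables (Theorem 4.6) and the exact maximal size of an independent system (Theorem 5.1).
- Exponentially many independent equations already arise from letrec-free inputs of linear size (Proposition 5.2).
- With nested swappings and sharing, $n-1$ equations suffice over $n$ names, and they can be computed in polynomial time (Theorem 6.1).
- A complete set of constrained unifiers can be computed without instantiating atom variables, each run taking polynomial time (Theorem 7.2).
- If the new permutations must be products of the old ones, deterministic polynomial compression is equivalent to range avoidance with polynomial output length (Theorem 8.2).

*Structure of the paper.* Sec. 2 gives intuitions and Sec. 3 fixes the language. Sec. 4 treats expressive power, Sec. 5 independence, and Sec. 6 compression. Sec. 7 contains the unification algorithm, and Sec. 8 considers products. Sec. 9 concludes.

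## 2. Some intuitions

The expression $(\mathtt{letrec}\ c.a;\,d.b\ \mathtt{in}\ \lambda c.c)$ solves $X\doteq(a\ b)\cdot X$, although $a$ and $b$ are free in it. In general, a system of fixpoint equations says that the symmetry group of $X$ contains a given subgroup.

Suppose that we also have $X\doteq f\ (\xi_0\cdot Y)\ (\xi_1\cdot Y)$. Eliminating $X$ turns each equation $X\doteq\pi\cdot X$ into the two equations $Y\doteq\xi_i^{-1}\pi\xi_i\cdot Y$. Repeating this produces exponentially many equations. Under any single instantiation almost all of them are redundant. However, each may be needed under *some* instantiation, and then none can be deleted.

The way out is to build new permutations. Consider the nested swapping
$$\big(\ (B\ C)\cdot A\quad (A\ B)\cdot C\ \big).$$
It equals $(A\ C)$ if $A,B,C$ are instantiated by three different atoms, and it is the identity otherwise. Thus a permutation can perform a test. From this test we construct permutations meaning "the $j$-th member of a small generating set of the group generated under the current instantiation".

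There is one exception. If only two atoms are present, call them $0$ and $1$. Then $(u\ v)$ is addition of $u+v$ modulo 2, so everything is linear and there is no conditional. These instantiations are handled by Gaussian elimination.

## 3. The language of expressions and permutations

### 3.1. Preliminaries

We use the language $\mathit{LRLXA}$ of [13], with atoms $a$, atom variables $A$ and expression variables $X$:
$$
\begin{aligned}
V&::=a\mid A \qquad\quad W::=\pi\cdot V\qquad\quad \pi::=\emptyset\mid (W\ W)\mid \pi\circ\pi\\
e&::=\pi\cdot X\mid W\mid\lambda W.e\mid (f\ e_1\dots e_m)\mid(\mathtt{letrec}\ W_1.e_1;\dots;W_m.e_m\ \mathtt{in}\ e)
\end{aligned}
$$
We call $V$ a *name* and $W$ a *name expression*. The signature contains a binary symbol, so tuples are available.

In ground expressions, the binders of a letrec are pairwise distinct and its bindings form a multiset. We write $\sim$ for $\alpha$-equivalence, and $a\#e$ if $a$ is not free in $e$. Permutations preserve $\sim$, and two permutations that agree on the free atoms of $e$ map $e$ to equivalent expressions.

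As in [13], permutations are stored in a *permutation grammar*, that is, a DAG of swappings and compositions in which each node is accompanied by its inverse. Forming a swapping, a composition, an inverse or $\pi\cdot W$ adds $O(1)$ nodes.

Fix a set $N=\{V_1,\dots,V_n\}$ of $n\ge1$ names. An *instantiation* $\alpha$ maps $N$ to atoms and fixes the atoms in $N$. It gives values $W^\alpha\in\alpha(N)$ and $\pi^\alpha\in\mathrm{Sym}(\alpha(N))$, which can be computed bottom-up in polynomial time. We call $\alpha$ *wide* if $|\alpha(N)|\ge3$, and *narrow* otherwise.

The *pattern* of $\alpha$ is the partition of $N$ into blocks of names with equal value. Viewed as a permutation of the blocks, $\pi^\alpha$ depends only on the pattern.

### 3.2. Permutation groups

We use three known facts.

- **(G1)** Membership in a subgroup of $\mathrm{Sym}(m)$ given by generators is decidable in polynomial time [7].
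- **(G2)** From generators of a subgroup of $\mathrm{Sym}(m)$, one can compute at most $m-1$ generators of the same subgroup in polynomial time [9].
- **(G3)** If no member of a family in $\mathrm{Sym}(m)$ lies in the subgroup generated by the others, then the family has at most $m-1$ members [16].

Fact (G3) relies on the classification of finite simple groups. We need it only for the upper bound in Theorem 5.1.

### 3.3. Systems of fixpoint equations

**Definition 3.1.** A *system* over $N$ is a finite list $\Pi$ of permutations with names in $N$. It stands for the equations $X\doteq\pi\cdot X$ with $\pi\in\Pi$. A *solution* consists of an instantiation $\alpha$ and a ground expression $e$ such that $\pi^\alpha\cdot e\sim e$ for all $\pi\in\Pi$. Systems are *equivalent* if they have the same solutions. A system is *independent* if deleting any one member changes its solutions.

**Lemma 3.2.** $\Pi$ and $\Pi'$ are equivalent iff $\langle\Pi^\alpha\rangle=\langle\Pi'^\alpha\rangle$ for all $\alpha$.

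*Proof.* The condition is sufficient, since $\{g\mid g\cdot e\sim e\}$ is a group. Conversely, let $\alpha(N)=\{b_1,\dots,b_m\}$ and $H=\langle\Pi^\alpha\rangle$. Let $e$ be the letrec with body $\lambda c.c$ and one binding $c_g.(g(b_1),\dots,g(b_m))$ for each $g\in H$, where the $c_g$ are fresh. For $g'\in\mathrm{Sym}(\alpha(N))$ we have $g'\cdot e\sim e$ iff $g'H=H$. Hence $(\alpha,e)$ solves $\Pi$. By equivalence it solves $\Pi'$, so $\Pi'^\alpha\subseteq H$. The other inclusion is symmetric. ∎

Thus $\Pi$ is independent iff every member $\pi$ has a *witness*: an instantiation $\alpha$ such that $\pi^\alpha$ is not generated by the values of the other members.

## 4. The expressive power of permutations with atom variables

### 4.1. Wide instantiations

In this subsection $x,y,z,u,v$ are name expressions, and we identify them with their values under a given $\alpha$. Define
$$\ell(x,y,z):=\big(\,(y\ z)\cdot x\quad (x\ y)\cdot z\,\big)\cdot z,$$
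$$D(x,y,z;u,v):=\ell(u,w_2,\ell(u,w_1,v)),$$
where $w_1:=(x\ v)\cdot\ell(y,z,x)$ and $w_2:=(x\ v)\cdot\ell(z,y,x)$.

**Lemma 4.1.** If $x,y,z$ are pairwise distinct, then $\ell(x,y,z)=x$ and $D(x,y,z;u,v)=u$. Otherwise $\ell(x,y,z)=z$ and $D(x,y,z;u,v)=v$.

*Proof.* For distinct arguments, the outer swapping in $\ell$ is $(x\ z)$. If $x=y$, $y=z$ or $x=z$, then both its components equal $z$, $x$ or $y$, respectively, so it is trivial. This proves the claim for $\ell$.

If $x,y,z$ are not pairwise distinct, then $w_1=w_2=(x\ v)\cdot x=v$, and $D$ evaluates to $v$. Otherwise $v,w_1,w_2$ are the images of $x,y,z$ under $(x\ v)$, so they are pairwise distinct. There are three cases.

- If $u=v$, both applications of $\ell$ give $v=u$.
- If $u=w_1$, the inner one gives $v$, and the outer one gives $\ell(w_1,w_2,v)=u$.
- Otherwise the inner one gives $u$, and the outer one gives $\ell(u,w_2,u)=u$. ∎

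Let $d_0:=v$ and $d_i:=D(x,y,V_i;u,d_{i-1})$. We write $[x\neq y\ ?\ u:v]$ for $d_n$. It needs $O(n)$ new nodes.

**Lemma 4.2.** The value of $[x\ne y\ ?\ u:v]$ is $u$ if $\alpha$ is wide and $x\ne y$. In all other cases it is $v$.

*Proof.* The values of $x$ and $y$ lie in $\alpha(N)$. So some triple $x,y,V_i$ is pairwise distinct iff $\alpha$ is wide and $x\ne y$. Now apply Lemma 4.1. ∎

As truth values we use $\mathsf F:=V_1$ and $\mathsf T:=t_n$, where $t_1:=V_1$ and $t_i:=[V_i\ne V_1\ ?\ V_i:t_{i-1}]$. They differ under every wide instantiation.

Next we fix input and output formats for circuits. The *table* of $\pi_1,\dots,\pi_r$ under $\alpha$ is the string of truth values of all statements $V_i\ne V_j$ and $\pi_t\cdot V_i\ne V_j$. The pattern and all $\pi_t^\alpha$ can be read off from it.

Let $\tau_1,\dots,\tau_L$ be the list of all swappings $(V_i\ V_j)$, repeated $n$ times. A string $c\in\{0,1\}^L$ is a *code* of the permutation $(\tau_1^{c_1}\circ\dots\circ\tau_L^{c_L})^\alpha$. Every element of $\mathrm{Sym}(\alpha(N))$ is a product of fewer than $n$ transpositions, so it has a code, and one can be found in polynomial time.

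**Lemma 4.3.** Given $\pi_1,\dots,\pi_r$ and a Boolean circuit $C$ mapping tables to codes, one can construct in polynomial time a permutation $\mathrm{wide}(C)$ with these properties:

1. Under wide $\alpha$, its value is the permutation coded by the output of $C$ on the table under $\alpha$.
2. Under narrow $\alpha$, its value is the identity.
3. The number of new nodes is polynomial in $n$, $r$ and $|C|$.

*Proof.* Translate the gates into name expressions. An input bit $W\ne W'$ becomes $[W\ne W'\ ?\ \mathsf T:\mathsf F]$. The negation of $p$ becomes $[p\ne\mathsf F\ ?\ \mathsf F:\mathsf T]$, and the conjunction of $p$ and $p'$ becomes $[p\ne\mathsf F\ ?\ p':\mathsf F]$. By induction, under wide $\alpha$ every gate evaluates to its correct truth value.

If $p$ is the output gate for $\tau_l=(V_i\ V_j)$, form the swapping $(V_i\ \ [p\ne\mathsf F\ ?\ V_j:V_i])$. Let $\mathrm{wide}(C)$ be the composition of these $L$ swappings, in order. This gives (1). Under narrow $\alpha$ each of them evaluates to $(V_i\ V_i)$, which gives (2). The nodes of the $\pi_t$ are only referenced and never copied, which gives (3). ∎

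**Example 4.4.** Let $N=\{a,b,c,A_1,\dots,A_k\}$, where $a,b,c$ are different atoms. Every $\alpha$ is wide. Let $z(\alpha)\in\{0,1\}^k$ list the truth values of $A_i\ne a$; every string arises in this way. For a circuit $C$ with $k$ inputs and one output, Lemma 4.3 yields a permutation $\pi_C$ with $\pi_C^\alpha=(a\ b)^{C(z(\alpha))}$. Its fixpoint equation is redundant iff $C$ is unsatisfiable. Thus testing redundancy is coNP-hard.

### 4.2. Narrow instantiations

For narrow $\alpha$, let $x_i=0$ if $\alpha(V_i)=\alpha(V_1)$, and $x_i=1$ otherwise. Put $x(\alpha)=(x_2,\dots,x_n)\in\mathbb F_2^{n-1}$. We assign linear forms in $x_2,\dots,x_n$ to name expressions and permutations:
$$
\begin{gathered}
\mathrm{lin}(V_1)=\mathrm{lin}(\emptyset)=0,\qquad \mathrm{lin}(V_i)=x_i\ \ (i\ge2),\qquad \mathrm{lin}(\pi\cdot V)=\mathrm{lin}(\pi)+\mathrm{lin}(V),\\
\mathrm{lin}((W\ W'))=\mathrm{lin}(W)+\mathrm{lin}(W'),\qquad \mathrm{lin}(\pi\circ\pi')=\mathrm{lin}(\pi)+\mathrm{lin}(\pi').
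\end{gathered}
$$
They can be computed on the grammar in polynomial time.

**Lemma 4.5.**

1. For narrow $\alpha$, the value $\pi^\alpha$ is nontrivial iff $\mathrm{lin}(\pi)(x(\alpha))=1$.
2. For every linear form $h$ one can construct a permutation $\mathrm{narrow}(h)$ with $O(n^2)$ nodes that is nontrivial under $\alpha$ iff $\alpha$ is narrow and $h(x(\alpha))=1$.

*Proof.* (1) If $|\alpha(N)|=1$, then $x(\alpha)=0$ and all permutations are trivial. Otherwise identify $\alpha(N)$ with $\mathbb F_2$ so that $\alpha(V_1)=0$. The swapping $(u\ v)$ is translation by $u+v$. By induction, $W^\alpha=\mathrm{lin}(W)(x(\alpha))$, and $\pi^\alpha$ is translation by $\mathrm{lin}(\pi)(x(\alpha))$.

(2) Let $h=\sum_{i\in I}x_i$, and let $\mu$ be the composition of the swappings $(V_1\ V_i)$ for $i\in I$. Then $\mathrm{lin}(\mu)=h$. Take
$$\mathrm{narrow}(h):=\big(V_1\ \ [\mathsf T\ne\mathsf F\ ?\ V_1:\mu\cdot V_1]\big).$$
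It evaluates to $(V_1\ V_1)$ under wide $\alpha$, and to $(V_1\ \ \mu\cdot V_1)$ under narrow $\alpha$. ∎

### 4.3. The group of permutations

Let $N$ consist of $k\ge1$ atom variables. Let $G_k$ be the group of permutations over $N$, where two are identified if they have the same value under every instantiation. We write ${k\brace m}$ for the number of partitions of $N$ into $m$ blocks, and $B_k=\sum_m{k\brace m}$.

**Theorem 4.6.** Mapping $\pi$ to $\mathrm{lin}(\pi)$ and to its values under the wide patterns is an isomorphism
$$G_k\ \cong\ \mathbb F_2^{\,k-1}\times\prod_{m=3}^{k}\mathrm{Sym}(m)^{{k\brace m}}.$$

*Proof.* Every vector in $\mathbb F_2^{k-1}$ is $x(\alpha)$ for some narrow $\alpha$. By Lemma 4.5(1), the form $\mathrm{lin}(\pi)$ and the narrow values of $\pi$ therefore determine each other. So the map is a well-defined injective homomorphism.

For surjectivity, let a form $h$ and a value for each wide pattern be given. Apply Lemma 4.3 with $r=0$ to a circuit $C$ that looks up a code of the prescribed value. Then $\mathrm{wide}(C)\circ\mathrm{narrow}(h)$ is a preimage. ∎

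## 5. Independent fixpoint equations

**Theorem 5.1.** The maximal size of an independent system over $k\ge1$ atom variables and no atoms is
$$B_{k+1}-2B_k-2^{k-1}+k.$$

The sequence begins $0,1,4,18,88,445$ and grows as $2^{\Theta(k\log k)}$.

*Proof.* Choose a witness for every member of an independent system. Consider the members whose witness has a fixed wide pattern with $m$ blocks. Their values under this pattern satisfy the hypothesis of (G3), so there are at most $m-1$ of them.

If $\pi$ has a narrow witness $\alpha$, then $\pi^\alpha$ is nontrivial and all other members are trivial under $\alpha$. By Lemma 4.5(1), the forms of the members with narrow witnesses are linearly independent. Hence there are at most $k-1$ such members, and the size of the system is at most
$$k-1+\sum_{m\ge3}(m-1){k\brace m}.$$

This bound is attained. For each wide pattern, order its $m$ blocks. For each of the $m-1$ transpositions of adjacent blocks, take the element of $G_k$ with this value at this pattern and all other components trivial (Theorem 4.6). The pattern is a witness for it. Add $\mathrm{narrow}(x_2),\dots,\mathrm{narrow}(x_k)$, whose witnesses are given by the unit vectors.

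The formula now follows from $B_{k+1}=\sum_m(m+1){k\brace m}$ and ${k\brace2}=2^{k-1}-1$. ∎

Large independent systems also occur during unification, even without nested swappings. Let $a,b$ be different atoms, let $A_i^0,A_i^1$ be atom variables, and let $\Gamma_m$ consist of
$$X_0\doteq(a\ b)\cdot X_0,\qquad X_{i-1}\doteq f\ \big((a\ A_i^0)\cdot X_i\big)\ \big((a\ A_i^1)\cdot X_i\big)\quad(1\le i\le m).$$
Eliminating $X_0,\dots,X_{m-1}$ as in Sec. 2 leaves the equations $X_m\doteq\pi_w\cdot X_m$ for $w\in\{0,1\}^m$, where
$$\pi_w=\xi_w\circ(a\ b)\circ\xi_w^{-1},\qquad \xi_w=(a\ A_m^{w_m})\circ\dots\circ(a\ A_1^{w_1}).$$

**Proposition 5.2.** The $2^m$ permutations $\pi_w$ form an independent system.

*Proof.* Fix $w$. Let $\alpha$ map $A_i^{w_i}$ to $a$ and $A_i^{1-w_i}$ to $c_i$, where $c_1,\dots,c_m$ are distinct fresh atoms. Then $\pi_w^\alpha=(a\ b)$. If $v$ first differs from $w$ at position $i$, then $\xi_v^\alpha$ maps $a$ to $c_i$ and fixes $b$, so $\pi_v^\alpha=(c_i\ b)$. Thus all other members fix $a$, and $\alpha$ is a witness for $\pi_w$. ∎

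Suppose that a method only splits into cases on the atom variables and deletes equations that are redundant in the current case. The case containing the witness of $\pi_w$ must keep $\pi_w$. Hence all cases together keep at least $2^m$ equations. In particular, LetrecUnifyAVB, which keeps polynomially many equations per output, has exponentially many outputs on $\Gamma_m$.

## 6. Compressing fixpoint equations

**Theorem 6.1.** Given a system $\pi_1,\dots,\pi_r$ over $n$ names in a permutation grammar, one can compute in deterministic polynomial time an equivalent system of $n-1$ permutations over the same names. The number of new nodes is bounded by a polynomial in $n$ and $r$ alone.

For every $n$, some system over $n$ atom variables has no equivalent system over these names with fewer than $n-1$ members.

*Proof.* Consider the following procedure on tables. It reconstructs the pattern and the values $\pi_t^\alpha$, and applies (G2). It pads the result with identities to a list $g_1,\dots,g_{n-1}$, and outputs codes of these permutations. On strings that are not tables it outputs zeros.

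This procedure takes time polynomial in $n$ and $r$. By the standard simulation of algorithms by circuits, we can construct, in time polynomial in $n$ and $r$, circuits $C_1,\dots,C_{n-1}$ such that $C_j$ outputs the code of $g_j$.

By Gaussian elimination, compute forms $h_1,\dots,h_{n-1}$, some possibly zero, with the same span as $\mathrm{lin}(\pi_1),\dots,\mathrm{lin}(\pi_r)$. Return
$$\pi_j':=\mathrm{wide}(C_j)\circ\mathrm{narrow}(h_j)\qquad(1\le j\le n-1).$$

Under wide $\alpha$ the value of $\pi'_j$ is $g_j$, so both systems generate the same group. Under narrow $\alpha$ both generate subgroups of a group of order at most 2. The old one is trivial iff all $\mathrm{lin}(\pi_t)$ vanish at $x(\alpha)$. The new one is trivial iff all $h_j$ vanish there. These conditions agree, so the systems are equivalent by Lemma 3.2. The bound on new nodes follows from Lemmas 4.3 and 4.5.

For the lower bound, take the system $(A_1\ A_2),\dots,(A_1\ A_n)$. It generates a nontrivial group under every $\alpha$ with two values. The forms of fewer than $n-1$ permutations have a common root $x\ne0$. Under a narrow $\alpha$ with $x(\alpha)=x$, which has two values, these permutations are all trivial. ∎

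The number of new nodes does not depend on the size of the existing grammar. This matters because the next section applies the theorem repeatedly to its own results.

## 7. A unification algorithm that keeps atom variables

### 7.1. Preparations

A *unification problem* $(\Gamma,\nabla)$ consists of equations $e\doteq e'$ and freshness constraints $W\#e$. As in [13], $\nabla$ must contain $W_i\#W_j$, $i\ne j$, for the binders of every letrec in the problem. A *solution* is a ground substitution that makes all equations true up to $\sim$ and satisfies $\nabla$. Let $N$ be the set of names in the problem. We assume $n=|N|\ge1$, since otherwise the problem is first-order.

We flatten $\Gamma$ by introducing variables for subexpressions. Afterwards every equation has one of two forms:

- A *link* $X\doteq\pi\cdot Y$. It is a fixpoint equation if $X=Y$.
- A *definition* $X\doteq e$. Here $e$ is a name expression, an abstraction, a function application or a letrec, and all its *arguments* (immediate subexpressions) have the form $\pi\cdot Y$.

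We read $\pi\cdot X\doteq e$ as $X\doteq\pi^{-1}\cdot e$, and push permutations down to binders and arguments.

For right-hand sides $e,e'$ of definitions, the decomposition $\mathrm{dec}(e,e')$ returns links and constraints as follows.

1. For $W$ and $W'$: the constraint $W\#\lambda W'.W$.
2. For $f\ s_1\dots s_m$ and $f\ s'_1\dots s'_m$: the links $s_i\doteq s_i'$.
3. For $\lambda W.s$ and $\lambda W'.s'$: the link $s\doteq(W\ W')\cdot s'$ and the constraint $W\#e'$.
4. For $\mathtt{letrec}\ W_1.s_1;\dots;W_m.s_m\ \mathtt{in}\ s_0$ and $\mathtt{letrec}\ W'_1.s'_1;\dots;W'_m.s'_m\ \mathtt{in}\ s'_0$: choose $\rho\in\mathrm{Sym}(m)$, with don't-know nondeterminism. Put
$$\xi_0=\emptyset,\qquad \xi_i=\big(W_i\ \ \xi_{i-1}\cdot W'_{\rho(i)}\big)\circ\xi_{i-1}.$$
Return $s_0\doteq\xi_m\cdot s_0'$ and, for $1\le i\le m$, both $s_i\doteq\xi_m\cdot s'_{\rho(i)}$ and $W_i\#e'$.

In all other cases the decomposition fails.

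**Lemma 7.1.** Let the ground substitution $\sigma$ make the binders of $e$ pairwise distinct, and likewise those of $e'$. Then $e\sigma\sim e'\sigma$ iff $\sigma$ solves some alternative of $\mathrm{dec}(e,e')$.

*Proof.* The constraint in case 1 says that $W\sigma=W'\sigma$. Cases 2 and 3 and the failure cases restate the definition of $\sim$.

In case 4, evaluate everything under $\sigma$. By [13, Def. 3.1], equivalence means that the returned conditions hold for some $\rho$, with $\xi_m$ replaced by some permutation that moves only binders and maps each $W'_{\rho(i)}$ to $W_i$.

The permutation $\xi_m$ is of this kind. Step $i$ achieves the $i$-th assignment. It preserves the earlier ones, since for $j<i$ the atom $W_j=\xi_{i-1}\cdot W'_{\rho(j)}$ differs from both swapped atoms. Two permutations of this kind can differ only on binders of $e$ that are not binders of $e'$. By the constraints, these atoms are fresh for all $s'_i$, so the choice is immaterial. ∎

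### 7.2. Rules of the algorithm LetrecUnifyC

A state $(\Gamma,\nabla,\theta)$ consists of a multiset of flattened equations, a set of constraints, and a list of assignments, initially empty. Unchanged components are omitted below. The constraints returned by $\mathrm{dec}$ are added to $\nabla$, and a run fails if $\mathrm{dec}$ fails. The first applicable rule is used. Apart from (Compress), the rules are adapted from [13].

$$\text{(Link)}\quad\frac{\Gamma\uplus\{X\doteq\pi\cdot Y\},\ \theta}{\Gamma[\pi\cdot Y/X],\ \ \theta;X\mapsto\pi\cdot Y}\quad\text{if }X\ne Y$$

$$\text{(Merge)}\quad\frac{\Gamma\uplus\{X\doteq e,\ X\doteq e'\}}{\Gamma\uplus\{X\doteq e\}\uplus\mathrm{dec}(e,e')}$$

$$\text{(Compress)}\quad\frac{\Gamma\uplus\{X\doteq\pi_t\cdot X\mid 1\le t\le r\}}{\Gamma\uplus\{X\doteq\pi'_j\cdot X\mid 1\le j\le n-1\}}\quad\text{if }r\ge n,\text{ with }\pi'_j\text{ from Theorem 6.1}$$

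$$\text{(Shift)}\quad\frac{\Gamma\uplus\{X\doteq\pi_t\cdot X\mid 1\le t\le r\}\uplus\{X\doteq e\},\ \theta}{\Gamma\uplus\biguplus_t\mathrm{dec}(e,\pi_t\cdot e),\ \ \theta;X\mapsto e}\quad\text{if }r\ge0\text{ and }X\notin\mathit{Var}(\Gamma,e)$$

If no rule applies and a definition remains, the run fails. If no rule applies and no definition remains, it outputs $(\theta,\nabla,\Gamma)$.

An *instance* of an output is a ground substitution obtained by applying the assignments of $\theta$ in order, followed by a ground solution of $\nabla\theta$ and of the fixpoint equations $\Gamma$.

### 7.3. Soundness, completeness, and complexity

**Theorem 7.2.** Consider a flattened problem of size $S$ with $n$ names.

1. Up to $\sim$, its solutions are exactly the instances of the outputs of LetrecUnifyC.
2. Every run applies $O(nS)$ rules and takes polynomial time.
3. No run instantiates an atom variable or introduces a name. The only don't-know choice is $\rho$ in the decomposition of a letrec. Every output has at most $n-1$ fixpoint equations per variable.

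*Proof.* Claim 3 is immediate from the rules.

For claim 1, read $\theta$ as a set of equations. We show that a ground substitution solves a state iff it solves one of the successors.

- For (Link), this holds since $\sim$ is a congruence that is preserved by permutations.
- For (Compress), it is Theorem 6.1.
- For (Merge), it is Lemma 7.1.
- For (Shift), the equation $X\doteq e$ makes $X\doteq\pi_t\cdot X$ equivalent to $e\doteq\pi_t\cdot e$, and we again use Lemma 7.1.

The hypothesis of Lemma 7.1 holds because every binder list is a permuted copy of one from the input, whose distinctness constraints stay in $\nabla$.

Suppose that no rule applies and a definition remains. Then all links are fixpoint equations, and no variable has two definitions. Since (Shift) does not apply, every defined variable occurs in the right-hand side of a definition. In a solution, a defined variable with a value of maximal size would thus occur inside a defined variable with a larger value. So the state has no solution.

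A variable assigned in $\theta$ does not occur in its own right-hand side, in later assignments, or in the final $\Gamma$. Hence the solutions of an output state are, up to $\sim$, its instances. Together with termination, this proves claim 1.

For claim 2, no rule increases the number of definitions or changes their numbers of arguments. (Merge) and (Shift) each remove a definition, so together they are applied at most $S$ times. Each application calls $\mathrm{dec}$ at most $n$ times, because (Compress) has priority over (Shift). Each call creates as many links as the removed definition has arguments. Thus these two rules create at most $nS$ links in total. (Link) and (Compress) strictly decrease the number of links, so together they are applied at most $S+nS$ times.

In particular, $r\le S+nS$ in every application of (Compress). By Theorem 6.1, every rule therefore adds a number of nodes polynomial in $n$ and $S$, regardless of the current size of the grammar. It also adds at most polynomially many constraints, each with $O(S)$ symbols and references to nodes. So all states have polynomial size, and every step takes polynomial time. ∎

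**Corollary 7.3.** If every letrec in the equations has at most one binding, then LetrecUnifyC computes in deterministic polynomial time at most one output. It represents all solutions, including those with arbitrary letrec expressions.

For example, $\Gamma_m$ has a single output with at most $2m+1$ fixpoint equations.

**Remark 7.4.** As for the atom-variable algorithm of [13], an output may have unsatisfiable constraints. Deciding solvability remains NP-complete [13, 14]. Theorem 7.2 shows that the case distinctions on atoms can be confined to this final test and need not multiply the unifiers.

## 8. Compression by products

Theorem 6.1 introduces nested swappings. A more conservative rule would only multiply the permutations that are already present. We determine when such a rule exists.

Let $s$ be a polynomial. A *product compressor with bound $s$* is a deterministic polynomial-time algorithm with the following behavior. Given a system $\pi_1,\dots,\pi_r$ over $n$ names, it returns at most $s(n)$ words in the $\pi_t^{\pm1}$ that form an equivalent system. The words may be compressed by a grammar.

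For a polynomial $q$ with $q(k)>k$, the *range avoidance* problem $q$-Avoid is: given a circuit $C:\{0,1\}^k\to\{0,1\}^{q(k)}$, find a string in $\{0,1\}^{q(k)}$ outside its range.

**Lemma 8.1.** Let $\pi_0,\pi_1,\dots,\pi_m$ be a system over $n$ names. Call $y\in\{0,1\}^m$ *bad* if the system $\pi_1\circ\pi_0^{y_1},\dots,\pi_m\circ\pi_0^{y_m}$ is not equivalent to it. One can construct in polynomial time a circuit with $n^3$ inputs and $m$ outputs whose range contains all bad strings.

*Proof.* The circuit reads a pattern and $n-1$ permutations of its blocks, which takes at most $n^2\lceil\log_2n\rceil\le n^3$ bits. Let $H$ be the group they generate. The circuit evaluates the $\pi_i$ under the pattern, and sets its $i$-th output to 1 iff the value of $\pi_i$ is not in $H$. On malformed inputs it outputs zeros. By (G1), it can be constructed in polynomial time.

Let $y$ be bad. By Lemma 3.2, for some $\alpha$ the group $H$ generated by the values $(\pi_i\circ\pi_0^{y_i})^\alpha$ differs from $\langle\pi_0^\alpha,\dots,\pi_m^\alpha\rangle$. Hence $\pi_0^\alpha\notin H$. It follows that $\pi_i^\alpha\in H$ iff $y_i=0$. By (G2), $H$ is generated by $n-1$ elements. On these and the pattern of $\alpha$, the circuit outputs $y$. ∎

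There are thus at most $2^{n^3}$ bad strings. By removing one member at a time, every system is equivalent to at most $n^3+1$ products of its members. If we keep $n^3+t$ products and choose each $y$ at random, the error probability is at most $r\,2^{-t}$. The difficulty lies in choosing the products deterministically.

**Theorem 8.2.** A product compressor exists for some polynomial bound $s$ iff $q$-Avoid is solvable in deterministic polynomial time for some polynomial $q$ with $q(k)>k$.

*Proof.* Suppose that $q$-Avoid is so solvable, and put $s(n)=q(n^3)$. If $r\le s(n)$, return the input. Otherwise keep the first $s(n)$ permutations and absorb the others one at a time. To absorb $\pi_0$, construct the circuit of Lemma 8.1 and find $y$ outside its range. Then replace each kept $\pi_i$ by $\pi_i\circ\pi_0^{y_i}$. Each round preserves equivalence and adds $O(s(n))$ nodes, so the total time is polynomial.

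Conversely, let a compressor with bound $s$ be given, and put $q(k)=s(k+3)+k+1$. Let $C$ have $k$ inputs and outputs $C_1,\dots,C_r$, where $r=q(k)$. Apply the compressor to the system $\pi_{C_1},\dots,\pi_{C_r}$ from Example 4.4, which has $k+3$ names.

For each returned word $w$, compute the vector $v_w\in\mathbb F_2^r$ of its exponent sums modulo 2. Then
$$w^\alpha=(a\ b)^{\,v_w\cdot C(z(\alpha))}.$$
There are fewer than $r$ words, so Gaussian elimination finds $y\ne0$ with $v_w\cdot y=0$ for all $w$.

Suppose that $y$ is in the range of $C$, say $y=C(z(\alpha))$. Under $\alpha$ all returned words are trivial, whereas some $\pi_{C_j}$ is not. This contradicts Lemma 3.2. Hence $y$ is outside the range of $C$. ∎

Ilango, Li and Williams [8] proved that if $\mathrm{NP}\ne\mathrm{coNP}$ and subexponentially secure indistinguishability obfuscation exists, then $q$-Avoid has no deterministic polynomial-time algorithm for any polynomial $q$.

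**Corollary 8.3.** Under these two assumptions, there is no product compressor with a polynomial bound.

## 9. Conclusion and future research

We have compared three ways to reduce fixpoint equations with atom variables. Deleting equations can leave exponentially many. Multiplying the given permutations leaves polynomially many, but doing so deterministically in polynomial time amounts to solving range avoidance. Building nested swappings leaves $n-1$, deterministically and without assumptions. The last method removes the instantiation of atom variables from the computation of constrained letrec unifiers.

The soundness of (Compress) uses only that the symmetries of an expression form a group, so the rule is also sound modulo commutativity. Its grammars have polynomial size, but they come from a generic circuit simulation, and a direct construction would be preferable for an implementation. It also remains open whether a similar compression is possible without sharing.
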